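# THE JACOBIAN OF A CONTINUOUS P-FUNCTION

Claude

*Autonomous unpublished manuscript*

## CHAPTER I. INTRODUCTION

### I-1. The Problem

Given a mapping $W:R^N\to R^N$ and a vector $q$, the complementarity problem is to find $z$ such that

$$z\ge0,\qquad W(z)+q\ge0,\qquad z\cdot(W(z)+q)=0. \tag{1}$$

Cottle [7] solved (1) by principal pivoting when $W$ is continuously differentiable and has a *positively bounded Jacobian*: for some $\delta>0$, all principal minors at all points lie between $\delta$ and $\delta^{-1}$. By [9] and [14], such a mapping is a *P-function*, which means that

$$\text{whenever }x\ne y,\qquad (x_i-y_i)(W_i(x)-W_i(y))>0\quad\text{for some }i. \tag{2}$$

Cottle's hypothesis bounds the minors but not the entries. For every smooth $g$, all principal minors of

$$W(z)=(z_1,\ z_2+g(z_1)) \tag{3}$$

equal 1. If $g$ is continuous and nowhere differentiable, (3) is still a P-function and every principal pivot can still be performed, although there is no Jacobian at any point.

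What, then, remains of the Jacobian and its principal minors when a P-function is merely continuous? Can differentiability be lost on a set of positive measure where all the variables act on one another?

### I-2. Results Presented Here

Let $W$ be a continuous P-function on an open set. Form the matrix $J(z)$ of its partial derivatives, **writing 0 for each one that fails to exist**. For a set $S$ of indices, let $\Pi_S(z)$ be obtained from $z$ by replacing $z_i$ with $W_i(z)$ for $i\in S$. This is the vector of nonbasic variables after a pivot on $S$. The main theorem, III-(6), says that at almost every $z$:

- each principal minor $\det J_S(z)$ is the limiting factor by which $\Pi_S$ multiplies the volume of small cubes about $z$;
- if $J(z)$ is irreducible, then $W$ is differentiable at $z$. More generally, each irreducible principal submatrix is the derivative of the corresponding subsystem.

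Thus one cycle of $N$ nonzero partial derivatives through all the indices forces, almost everywhere, the existence of all $N^2$. The determinant formula for principal pivots [7, IV-(23)] also survives, although the chain rule behind it is unavailable.

There are two further results. If the volume distortions of the $\Pi_S$ have Hölder continuous densities, then $W$ is continuously differentiable wherever these densities do not factor into independent blocks. If such densities are constant, $W$ is locally affine (Section III-4). Chapter IV shows that Cottle's hypothesis is equivalent to a condition on difference quotients, and that his existence theorem holds for every continuous mapping satisfying that condition.

The closest earlier results are Lebesgue's theorem for $N=1$ and Mignot's theorem [12] that monotone operators are differentiable almost everywhere. Alberti and Ambrosio [2] treat the minors of monotone operators as measures. Differentiability almost everywhere is also known for order-monotone functions [4], [6] and for maps monotone with respect to certain transport costs [10]. By (3), that conclusion is false for P-functions. Work on nonsmooth P-functions such as [16] starts from an assumed generalized derivative. We know of no earlier theorem that produces derivatives from (2) and continuity alone.

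Several devices are borrowed. The coordinates $T_s$ below are a diagonal form of Minty's [13]. The measures of Chapter II imitate Alexandrov's Monge–Ampère measure, and Section III-4 is a counterpart of Caffarelli's regularity theorem [5], with a different and elementary proof. Lemma II-(10) is known [1, Lemmas 2.2 and 5.1]. The index count in II-(11) is familiar from three-solution theorems [3]. The last step of the existence proof follows Megiddo and Kojima [11].

### I-3. Notations and Terminology

We put $\mathcal N=\{1,\dots,N\}$. The unit vectors are $e_i$, and $D_s$ is the diagonal matrix with diagonal $s$. Vector inequalities are componentwise. Subscripts $S$ denote subvectors and principal submatrices, and $\Delta$ denotes the increment between two points. Lebesgue measure in the appropriate dimension is $|E|$. Derivatives are always finite.

A matrix is *irreducible* if the directed graph of its nonzero off-diagonal entries is strongly connected. Matrices of order 1 are irreducible.

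Three standard facts will be used.

**(4) Differentiation of measures** [15, Chapter IV]. Let $\mu$ be a Borel measure, finite on compact sets. Let $P$ shrink to $z$ through boxes of a fixed shape centered at $z$. For almost every $z$, the ratio $\mu(P)/|P|$ tends to the density of the absolutely continuous part of $\mu$.

**(5) Isolated level points.** A continuous function of one variable is differentiable at almost every point which is isolated in its own level set.

Indeed, such a point is either a strict local extremum, of which there are countably many, or a point where the four Dini derivatives are all nonnegative or all nonpositive. By the Denjoy–Young–Saks theorem [15, Chapter IX], at almost every point without a derivative one Dini derivative is $+\infty$ and another is $-\infty$.

**(6) Approximate derivatives** [8, 3.1.4, 3.1.8, 3.2.5]. A mapping $f$ has *approximate derivative* $A$ at $z$ if $f(y)=f(z)+A(y-z)+o(|y-z|)$ along a set of density 1 at $z$. Let $f$ be continuous and $E$ a Borel set.

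- If all partial derivatives exist on $E$, or if $E$ is covered by countably many sets on which $f$ is Lipschitz, then $A(z)$ exists almost everywhere on $E$.
- If $A$ exists throughout $E$, each partial derivative equals the corresponding entry of $A$ at almost every point of $E$ where it exists. If also $f$ is one-to-one into $R^N$, then $|f(E)|=\int_E|\det A|$.

Statements and formulas share one numbering in each chapter, and references to other chapters carry a prefix. In Chapters II and III, $W$ is a continuous P-function on an open set $\Omega\subseteq R^N$.

## CHAPTER II. PRINCIPAL MINORS AS MEASURES

### II-1. Pivot Measures

For vectors $a,b\ge0$ with $a+b>0$, put

$$\Phi_{a,b}(z)=D_az+D_bW(z). \tag{1}$$

Two points with the same image satisfy $\Delta z_i\,\Delta W_i\le0$ for all $i$, so they coincide. By invariance of domain, $\Phi_{a,b}$ is a homeomorphism onto an open set. The $\Pi_S$ are special cases. Hence

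$$\mu_S(E)=|\Pi_S(E)|$$

is a Borel measure on $\Omega$, finite on compact sets.

**(2) Theorem.** *For every Borel set $E\subseteq\Omega$,*

$$|\Phi_{a,b}(E)|=\sum_{S\subseteq\mathcal N}\ \prod_{i\in S}b_i\prod_{i\notin S}a_i\ \mu_S(E).$$

Proof. Fix $i$, and fix $(a_j,b_j)$ for $j\ne i$. Let $C_\tau$ be the set on which the components $j\ne i$ of (1) take prescribed values $\tau\in R^{N-1}$. Distinct points of $C_\tau$ satisfy $\Delta z_j\,\Delta W_j\le0$ for $j\neq i$, hence $\Delta z_i\,\Delta W_i>0$.

The parameter $\theta=z_i+W_i$ maps $C_\tau$ homeomorphically onto an open subset of $R$. On it, $z_i=f(\theta)$ and $W_i=g(\theta)$ are strictly increasing Lipschitz functions. Let $A$ be the set of parameters of $E\cap C_\tau$. The section of $\Phi_{a,b}(E)$ over $\tau$ has length

$$\int_A(a_if'+b_ig')=a_i|f(A)|+b_i|g(A)|.$$

By Fubini's theorem, $|\Phi_{a,b}(E)|$ is linear in $(a_i,b_i)$. Apply this to each index in turn. ∎

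**(3) Definition.** Let $m_S$ be a finite nonnegative Borel density of the absolutely continuous part of $\mu_S$, with $m_\emptyset=1$. The *polynomial of $W$ at $z$* is

$$p_z(s)=\sum_S m_S(z)\prod_{i\in S}s_i .$$

For a polynomial $p$ and $B\subseteq\mathcal N$, we obtain $p^B$ by setting $s_i=0$ for $i\notin B$.

Choose a Borel set $\Omega_0$ of full measure on which the singular parts of all the $\mu_S$ vanish. For $s\ge0$ put $T_s(z)=z+D_sW(z)$. By (2),

$$|T_s(E)|=\int_Ep_z(s)\,dz\qquad(E\subseteq\Omega_0). \tag{4}$$

Also $|T_s(E)|\ge|E|$ for every Borel set $E$, so $T_s^{-1}$ carries null sets to null sets.

**(5) Lemma.** *Let $B\neq\emptyset$. For almost every value $\zeta$ of $z_{\mathcal N-B}$, the polynomial of the P-function $W_B(\cdot,\zeta)$ is $p^B_z$ at almost every $z_B$. In particular, $\partial_iW_i=m_{\{i\}}$ almost everywhere.*

Proof. Use a superscript $\zeta$ for sections of sets and for the measures of $W_B(\cdot,\zeta)$. For $S\subseteq B$, Fubini's theorem gives $\mu_S(E)=\int\mu_S^\zeta(E^\zeta)\,d\zeta$. Take $E=\Omega_0\cap(X\times Z)$, with $X$ a rational box and $Z$ an arbitrary Borel set. It follows that, for almost every $\zeta$ and all such $X$,

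$$\mu_S^\zeta(\Omega_0^\zeta\cap X)=\int_{\Omega_0^\zeta\cap X}m_S(x,\zeta)\,dx.$$

Since $\Omega_0^\zeta$ has full measure for almost every $\zeta$, this identifies the density. The last assertion is Lebesgue's theorem on increasing functions. ∎

**(6) Lemma.** *For $s>0$, the mapping $G^s=W\circ T_s^{-1}$ is a continuous P-function. Any two distinct points $t,t'$ satisfy $s_i|\Delta G^s_i|<|\Delta t_i|$ for some $i$. For almost every $z$, the polynomial of $G^s$ at $T_sz$ is $r\mapsto p_z(s+r)/p_z(s)$, and*

$$\partial_iG^s_i(T_sz)=\partial_i\log p_z(s). \tag{7}$$

Proof. Choose $i$ with $\Delta z_i\,\Delta W_i>0$. Since $\Delta t_i=\Delta z_i+s_i\Delta W_i$, the first two assertions follow.

Let $\tilde p_t$ be the polynomial of $G^s$. We have $T_{s+r}=(\mathrm{id}+D_rG^s)\circ T_s$. Apply (4) to both $W$ and $G^s$. For all Borel subsets $E$ of a set of full measure,

$$\int_Ep_z(s+r)\,dz=\int_{T_s(E)}\tilde p_t(r)\,dt=\int_E\tilde p_{T_sz}(r)\,p_z(s)\,dz .$$

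Letting $r$ run through the nonnegative rational vectors identifies $\tilde p$. Now (7) follows from (5), applied to $G^s$. ∎

**(8) Lemma.** *If $W$ has approximate derivative $A(z)$ on a Borel set $E$, then $p_z(s)\equiv\det(I+D_sA(z))$ for almost every $z\in E$.*

Proof. By (4) and I-(6), for almost every $z\in E$ we have $p_z(s)=|\det(I+D_sA(z))|$ for all rational $s\ge0$, hence for all $s\ge0$. On this orthant $p_z\ge1$. The determinant therefore keeps the sign it has at $s=0$. ∎

### II-2. Factors of the Polynomial

**(9) Definition.** Let $p$ be affine in each variable, with $p(0)=1$. A nonempty set $B$ is *connected for $p$* if it has no partition into nonempty sets $X,Y$ with $p^B=p^Xp^Y$. We also put

$$\Gamma_{ij}p=\partial_ip\,\partial_jp-p\,\partial_i\partial_jp .$$

**(10) Lemma.** *(a) If $\mathcal N$ is connected for $p$, then $\Gamma_{ij}p\not\equiv0$ for all $i\ne j$.*

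*(b) If $p(s)=\det(I+D_sA)$, then $B$ is connected for $p$ if and only if $A_B$ is irreducible.*

Proof. (a) Factors of $p$ involve disjoint sets of variables. Hence connectedness makes $p$ an irreducible polynomial which depends on every variable. If $\Gamma_{ij}p\equiv0$, then $p$ divides $\partial_ip$ or $\partial_jp$. These are nonzero and of lower degree, which is impossible.

(b) We may take $B=\mathcal N$. A reducible matrix is block triangular after renumbering, so its polynomial splits. Let $A$ be irreducible and put

$$H(s)=A(I+D_sA)^{-1}=A-AD_sA+\cdots$$

near $s=0$. Differentiation gives $\partial_i\partial_j\log p=-H_{ij}H_{ji}$.

For $i\ne j$, a shortest path from $i$ to $j$ contributes a nonzero monomial to $H_{ij}$. No other walk contributes the same monomial, because the vertices of a shortest path are ordered by their distance from $i$. Thus $\partial_i\partial_j\log p\not\equiv0$ for all $i\neq j$, and $p$ cannot split. ∎

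### II-3. A Mean Value Inequality

For a face $F$ of a box, let $S(F)$ be the set of coordinates which vary on $F$. The following result needs only continuity.

**(11) Theorem.** *Let $f:Q\to R^N$ be continuous on a closed $N$-dimensional box with opposite vertices $x,y$. Suppose that $d_i=|f_i(x)-f_i(y)|>0$ for all $i$. Then*

$$1\le\sum_F\frac{|f_{S(F)}(F)|}{\prod_{i\in S(F)}d_i},$$

*the sum being over the $3^N-2^N$ faces of positive dimension.*

Proof. It suffices to cover the open box with opposite vertices $f(x),f(y)$ by the cylinders $\{t:t_{S(F)}\in f_{S(F)}(F)\}$.

Let $t$ lie in that open box. Subtract $t$ from $f$, change the signs of components, and rescale the variables. We may then assume that $t=0$, $Q=[-1,1]^N$, $y=-x=(1,\dots,1)$, and $f(y)>0>f(x)$.

Let $\pi$ be the nearest-point projection onto $Q$, and put

$$g(u)=u-\pi(u)-f(\pi(u)).$$

Since $g-\mathrm{id}$ is bounded, $g$ has degree 1 on large balls. Suppose $g(u)=0$ and the set $S=\{i:|u_i|\le1\}$ is nonempty. Then $f_S(\pi(u))=0$, and $\pi(u)$ lies on a face with $S(F)=S$, as required.

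If there is no such zero, then $g$ is a translation near each of its zeros. Every zero has index $+1$, so there is exactly one. But $y+f(y)$ and $x+f(x)$ are two distinct zeros. ∎

## CHAPTER III. THE JACOBIAN OF A CONTINUOUS P-FUNCTION

### III-1. From Minors to Derivatives

**(1) Theorem.** *$W$ is differentiable at almost every $z$ such that $\mathcal N$ is connected for $p_z$.*

Proof. For $N=1$ this is Lebesgue's theorem, so let $N\ge2$. By II-(10), at each point in question there is a rational $s>0$ with $\Gamma_{ij}p_z(s)\ne0$ for all $i\neq j$. Fix $s$, let $E$ be the set where this holds, and put $G=G^s$. It is enough to prove differentiability at almost every point of $E$.

*Step 1: the partial derivatives of $G$ exist.* Fix $i\ne j$. Since $p=p_z$ is affine in $s_j$,

$$\partial_i\log p(s+\tau e_j)=\partial_i\log p(s)-\frac{\tau\,\Gamma_{ij}p(s)}{p(s)\,p(s+\tau e_j)}\qquad(\tau\ge0). \tag{2}$$

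Put $s'=s+e_j$. By II-(7) and (2), for almost every $z\in E$ the derivatives $\partial_iG_i(T_sz)$ and $\partial_iG_i^{s'}(T_{s'}z)$ exist and are different.

Take such a $z$, put $t=T_sz$, and suppose that $G_j(t+he_i)=G_j(t)$ with $h\ne0$. The point $z'=T_s^{-1}(t+he_i)$ then also satisfies $T_{s'}z'=T_{s'}z+he_i$. Thus

$$\frac{W_i(z')-W_i(z)}{h}$$

is a difference quotient for both derivatives. This cannot occur for arbitrarily small $h$. So $0$ is isolated in its level set for the function $h\mapsto G_j(t+he_i)$. By I-(5) and Fubini's theorem, $\partial_iG_j$ exists at $T_sz$ for almost every $z\in E$.

*Step 2: the approximate derivative has no zero off the diagonal.* By I-(6), II-(6) and II-(8), for almost every $z\in E$ the mapping $G$ has an approximate derivative $H$ at $T_sz$, and

$$\det(I+D_rH)\equiv p_z(s+r)/p_z(s). \tag{3}$$

Comparing the terms of degree one and two gives

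$$H_{ij}H_{ji}=\Gamma_{ij}p_z(s)/p_z(s)^2\ne0\qquad(i\neq j). \tag{4}$$

*Step 3: the approximate derivative is a true derivative.* Translate so that $T_sz=0$ and $G(0)=0$. If $H$ is not the derivative, there are $\varepsilon>0$ and nonzero points $t^k\to0$ with

$$\rho_k=|G(t^k)-Ht^k|\ge\varepsilon|t^k| .$$

By continuity $\rho_k\to0$. Along a subsequence, $t^k/\rho_k\to y$ and $(G(t^k)-Ht^k)/\rho_k\to v\ne0$.

Let $\xi\in R^N$. Approximate differentiability provides points $u^k$ with $u^k/\rho_k\to y-\xi$ and $G(u^k)/\rho_k\to H(y-\xi)$. Apply II-(6) to $t^k,u^k$ and pass to the limit. We find that

$$s_i\,|v_i+(H\xi)_i|\le|\xi_i|\quad\text{for some }i .$$

Now choose $j$ with $v_j\ne0$, and take $\xi=\tau e_j$ with $\tau\neq0$ small. The inequality fails for $i=j$. By (4) it also fails for every $i\ne j$. This contradiction shows that $G$ is differentiable at $T_sz$.

Finally, the homeomorphism $T_s^{-1}=\mathrm{id}-D_sG$ has derivative $I-D_sH$ there. By (3) with $r=-s$, its determinant is $1/p_z(s)\neq0$. Hence $T_s$ and $W=G\circ T_s$ are differentiable at $z$. ∎

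### III-2. From Derivatives to Minors

**(5) Theorem.** *At almost every $z$ where $J(z)$ is irreducible, $\mathcal N$ is connected for $p_z$.*

Proof. Let $N\geq2$. It suffices to show that $W$ has an approximate derivative $A$ at almost every such point. For then $A$ shares the nonzero entries of $J$, by I-(6), and so is irreducible. The conclusion follows from II-(8) and II-(10).

We treat $W_1$, the other components being alike. By irreducibility, the remaining indices can be renumbered so that each $i>1$ has a predecessor $\nu(i)<i$ with $J_{i,\nu(i)}(z)\ne0$. Fix the numbering, the function $\nu$, and an integer $M\geq1$. Let $E$ be the set of $z$ such that $m_S(z)<M$ for all $S$ and

$$|W_i(z+he_{\nu(i)})-W_i(z)|\ge|h|/M\qquad(i>1,\ |h|\le1/M).$$

Countably many such sets cover the points under consideration. Put

$$\eta=\frac{2^{-N-2}}{N+1},\qquad K=\frac{3^NM}{\eta},\qquad\gamma=\frac{\eta}{2MK}.$$

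Let $P=P(z,r)$ be the box centered at $z$ with edges $r_i=\gamma^{i-1}r$. By I-(4), for almost every $z\in E$ and all small $r\le 1/M$,

$$|P-E|\le\eta|P|,\qquad \mu_S(P)\le M|P|\quad\text{for all }S.$$

Choose $x,y$ independently and uniformly in such a box $P$. We make two estimates.

First, consider the event that $|\Delta W_i|>Kr_i$ for all $i$. On this event II-(11) applies to the box spanned by $x$ and $y$. A face $F$ with $S(F)=S$ lies in a section of $P$ whose other coordinates are uniformly distributed. The mean of $|W_S(F)|$ is therefore at most

$$\frac{\mu_S(P)}{\prod_{i\notin S}r_i}\le M\prod_{i\in S}r_i .$$

So the event has probability at most $3^NM/K=\eta$.

Second, let $i>1$. Fix $x$ and all coordinates of $y$ except $y_{\nu(i)}$. The values of that coordinate for which $y\in E$ and $|\Delta W_i|\le Kr_i$ form a set of diameter at most $2MKr_i\le\eta\,r_{\nu(i)}$. So this event also has probability at most $\eta$.

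Adding these probabilities and that of $y\notin E$, we obtain

$$\Pr\{|W_1(x)-W_1(y)|>Kr\}\le(N+1)\eta=2^{-N-2}.$$

Hence $W_1$ takes a value $c(z,r)$ in $P$ such that $|W_1-c(z,r)|\le Kr$ outside a fraction $2^{-N-2}$ of $P$. Let $E_k$ be the set of $z$ for which such a value exists for all $r\le1/k$. The $E_k$ cover almost all of $E$.

Let $z,z'\in E_k$, $r\le1/k$, and $z'\in P(z,r/2)$. Then $P(z',r/2)\subseteq P(z,r)$, and the two exceptional sets together fill at most half of the smaller box. Therefore

$$|c(z,r)-c(z',r/2)|\le\tfrac32Kr .$$

Continue halving about $z'$. By continuity, $|c(z,r)-W_1(z')|\le3Kr$. The same holds with $z$ in place of $z'$, so $|W_1(z)-W_1(z')|\le6Kr$.

For nearby points we may take $r=4\gamma^{1-N}\max_i|z_i-z_i'|$. Thus $W_1$ is locally Lipschitz on each $E_k$, and I-(6) completes the proof. ∎

### III-3. The Main Theorem

**(6) Theorem.** *Let $W$ be a continuous P-function on an open set. Let $J(z)$ be its matrix of partial derivatives, with $0$ in place of those that do not exist. For almost every $z$ the following hold.*

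*(a) For every $S$, as cubes $Q$ centered at $z$ shrink to $z$,*

$$|\Pi_S(Q)|/|Q|\to\det J_S(z).$$

*(b) If $J_B(z)$ is irreducible, then $W_B$ is differentiable at $z$ as a function of $z_B$. In particular, $W$ is differentiable at $z$ if $J(z)$ is irreducible.*

*(c) $J_B(z)$ is irreducible if and only if $B$ is connected for $p_z$.*

Proof. For each nonempty $B$, apply the preceding results to the P-functions $W_B(\cdot,\zeta)$, using II-(5). The exceptional sets are Borel, so Fubini's theorem gives the following for almost every $z$.

If $J_B(z)$ is irreducible, then $B$ is connected, by (5). If $B$ is connected, then $W_B$ is differentiable in $z_B$, by (1). Its derivative must be $J_B(z)$, so II-(8) gives

$$p_z^B(s)=\det(I+D_{s_B}J_B(z)),$$

and $J_B(z)$ is irreducible by II-(10). This proves (b) and (c).

By repeated splitting, write $p_z=p_z^{B_1}\cdots p_z^{B_n}$, where the $B_k$ are connected and partition $\mathcal N$. A set meeting two of them is not connected. By (c), the $B_k$ are the maximal sets on which $J(z)$ is irreducible. After renumbering, $J(z)$ is block triangular with these diagonal blocks. Hence

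$$\det(I+D_sJ(z))=\prod_k\det(I+D_{s_{B_k}}J_{B_k}(z))=p_z(s).$$

Comparing coefficients gives $\det J_S=m_S$, and I-(4) gives (a). ∎

**(7) Corollary.** *Let $\tilde W=\Pi_{\mathcal N-X}\circ\Pi_X^{-1}$ be the principal pivot of $W$ on $X$, and let $\tilde J$ be its matrix, formed in the same way. At almost every $z$ with $\det J_X(z)>0$,*

$$\det\tilde J_S(\Pi_Xz)=\frac{\det J_{S\triangle X}(z)}{\det J_X(z)}\qquad\text{for all }S.$$

Proof. The pivot is a continuous P-function, and $\tilde\Pi_S\circ\Pi_X=\Pi_{S\triangle X}$. On the part of $\Omega_0$ where $m_X>0$, both $\Pi_X$ and its inverse preserve null sets. So $\tilde m_S(\Pi_Xz)\,m_X(z)=m_{S\triangle X}(z)$ almost everywhere there. Apply (6) to both mappings. ∎

**(8) Remark.** Part (b) extends to continuous $P_0$-functions, for which I-(2) is weakened to a nonnegative product at some index with $x_i\ne y_i$. One applies it to $W(z)+z$.

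The P-property cannot be replaced by invertibility. Let $g$ be continuous and nowhere differentiable. The area-preserving homeomorphism $(z_2,\ z_1+g(z_2))$ has an irreducible $J$ and is nowhere differentiable. The area-preserving homeomorphism $z+g(z_1-z_2)(1,1)$ has $J=0$.

### III-4. Hölder Continuous Minors

With more regular densities there is no exceptional set. Example I-(3) shows that connectedness is needed here.

**(9) Theorem.** *Suppose that every $\mu_S$ is absolutely continuous, with a locally Hölder continuous density $m_S$. If $\mathcal N$ is connected for $p_{z^0}$, then $W$ is continuously differentiable near $z^0$. If moreover the $m_S$ are constant, $W$ is affine near $z^0$.*

Proof. The case $N=1$ is clear. Otherwise choose $s>0$ with $\Gamma_{ij}p_{z^0}(s)\ne0$ for all $i\neq j$, and put $G=G^s$.

For every $s'>0$, the mapping $T_{s'}$ now preserves null sets, and $G_i^{s'}$ is Lipschitz along lines parallel to $e_i$. The right side of II-(7) is continuous. Integrating along almost every segment and passing to the limit, we see that II-(7) holds everywhere, for each such $s'$.

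Fix $i\ne j$. Regard

$$a=\partial_i\log p_z(s),\qquad d=\partial_j\log p_z(s),\qquad\kappa=\Gamma_{ij}p_z(s)/p_z(s)^2$$

as continuous functions of $t=T_sz$. We have $0\le d\le1/s_j$. We work so near $T_sz^0$ that $\kappa$ is bounded away from 0 and the oscillations of $a,d,\kappa$ are small. All constants below are uniform in the base point $t$. Put

$$u(h,k)=G_i(t+he_i+ke_j)-G_i(t),\qquad v(h,k)=G_j(t+he_i+ke_j)-G_j(t),$$

and $\psi(h)=v(h,0)$. Then $\partial u/\partial h=a$ and $\partial v/\partial k=d$.

For $0<\tau\le1$, the equation $k+\tau v(h,k)=0$ defines a curve over the $h$-axis, on which $|k|\le|\psi(h)|$. In the coordinates $T_{s+\tau e_j}$ it is a line parallel to $e_i$. By II-(7) and (2), along this curve

$$\frac{du}{dh}=a-\frac{\tau\kappa}{1+\tau d}. \tag{10}$$

If $\psi(h)=0$ for a small $h>0$, the curve with $\tau=1$ returns to the axis at $(h,0)$. Integrating (10) and integrating $\partial u/\partial h=a$ would then give different values of $u(h,0)$. This applies at every nearby base point, so $\psi$ is strictly monotone.

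Let $\omega(h)$ be the largest oscillation of $a,d,\kappa$ on the rectangle $[0,h]\times[-|\psi(h)|,|\psi(h)|]$. Put $\sigma_0=s_j/(1+s_j)$. Take $\sigma\in[\sigma_0/2,\sigma_0]$ and $k=-\sigma\psi(h)$. Then $v(h,k)=(1-\sigma\bar d)\psi(h)$ for some value $\bar d$ of $d$ in the rectangle. So $(h,k)$ lies on the curve with

$$\tau=\frac{\sigma}{1-\sigma\bar d}\in(0,1],\qquad\text{for which}\quad\frac{\tau}{1+\tau\bar d}=\sigma .$$

Integrate (10) from $(0,0)$ to $(h,k)$, and then return horizontally to $(0,k)$. The result is

$$u(0,-\sigma\psi(h))=-\sigma h\,\kappa(t)\,\bigl(1+O(\omega(h))\bigr). \tag{11}$$

Let $0<h'\le h$ and $\theta=\psi(h')/\psi(h)\ge\frac12$. The pairs $(h,\theta\sigma_0)$ and $(h',\sigma_0)$ give the same left side in (11). Therefore

$$\frac{\psi(h')}{h'}=\frac{\psi(h)}{h}\,\bigl(1+O(\omega(h))\bigr). \tag{12}$$

Given a small $h_0>0$, define $h_n$ by $\psi(h_n)=2^{-n}\psi(h_0)$. Since $\omega$ is small, (12) gives $\frac14\le h_{n+1}/h_n\le\frac34$. With $h_0$ fixed, the lower bound yields $|\psi(h)|\le Ch^{1/2}$. This holds for all $i\ne j$, so $G$ is Hölder continuous near $T_sz^0$.

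As $z=t-D_sG(t)$, the functions $a,d,\kappa$ are now Hölder continuous in $t$. On a smaller neighborhood, $\omega(h)\le Ch^\beta$ for some $\beta>0$. Multiplying the estimates (12), and using $h_n\le(\frac34)^nh_0$, we obtain

$$\frac{\psi(h)}h=\frac{\psi(h_0)}{h_0}\bigl(1+O(h_0^\beta)\bigr)\qquad(0<h\le h_0)$$

for every small $h_0$. The difference quotients thus converge uniformly in $t$. So $G_j$ has a continuous right derivative in $t_i$, and hence a continuous derivative.

It follows that $G$ is continuously differentiable. By continuity, (3) holds everywhere near $z^0$, and the inverse function theorem shows that $W$ is continuously differentiable.

If the densities are constant, then $\omega=0$. Thus $G$ is locally affine in each variable, and so is a polynomial mapping. Its diagonal derivatives are constant. By (4), the polynomials $\partial_iG_j$ and $\partial_jG_i$ have a nonzero constant product, so they too are constant. Hence $G$ and $W$ are locally affine. ∎

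## CHAPTER IV. POSITIVELY BOUNDED MAPPINGS

### IV-1. An Equivalence Theorem

**(1) Theorem.** *For a continuous mapping $W:R^N\to R^N$ the following are equivalent.*

*(i) There is $c>0$ such that, whenever $x\ne y$, some index $i$ satisfies*

$$x_i\ne y_i,\qquad c\le\frac{W_i(x)-W_i(y)}{x_i-y_i}\le c^{-1}.$$

*(ii) $W$ is a P-function, and for some $\delta>0$ we have $\delta|E|\le|\Pi_S(E)|\le\delta^{-1}|E|$ for all $S$ and all Borel sets $E$.*

*(iii) $W$ is a P-function, every $\Pi_S$ carries null sets to null sets, and for some $\delta>0$ all principal minors of $J$ lie in $[\delta,\delta^{-1}]$ almost everywhere.*

*Given $c$, one may take $\delta=c^N$. Given $\delta$, one may take $c=3^{-N}\delta^2$. Under these conditions every $\Pi_S$ is a homeomorphism onto $R^N$.*

Proof. Conditions (ii) and (iii) are equivalent by III-(6).

Assume (i). Then $W$ is a P-function. Let $i\notin S$, and consider a set $C_\tau$ on which all components of $\Pi_S$ other than the $i$-th are fixed. For two points of $C_\tau$, the index in (i) must be $i$. Fubini's theorem, as in II-(2), gives $c\mu_S\le\mu_{S\cup\{i\}}\le c^{-1}\mu_S$. This proves (ii).

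Assume (ii). For $\lambda\in[0,1]^N$ write $\Psi_\lambda=\Phi_{1-\lambda,\lambda}$, where $1$ is the vector of ones. By II-(2), each $\Psi_\lambda$ multiplies volumes by a factor in $[\delta,\delta^{-1}]$.

Suppose $\Psi_\lambda$ is onto and $\lambda'$ differs from $\lambda$ only in coordinate $i$. Then $\Psi_{\lambda'}\circ\Psi_\lambda^{-1}$ changes only that coordinate, is increasing in it, and multiplies volumes by at least $\delta^2$. Applying it to thin boxes shows that it multiplies the length of every segment parallel to $e_i$ by at least $\delta^2$. So it is onto. Starting from $\lambda=0$, we find that all the $\Psi_\lambda$ are onto.

Now suppose that $x\ne y$ violate (i) with $c=3^{-N}\delta^2$. The set $B=\{i:\Delta z_i\,\Delta W_i>0\}$ is nonempty. Choose $\lambda$ as follows.

- For $i\notin B$, choose $\lambda_i$ so that $(1-\lambda_i)\Delta z_i+\lambda_i\Delta W_i=0$.
- For $i\in B$, put $\lambda_i=0$ if $\Delta W_i/\Delta z_i>c^{-1}$, and $\lambda_i=1$ if $\Delta W_i/\Delta z_i<c$.

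Let $f=\Psi_{1-\lambda}\circ\Psi_\lambda^{-1}$, $t=\Psi_\lambda x$, and $t'=\Psi_\lambda y$. Then $t$ and $t'$ agree off $B$. For $i\in B$,

$$\ell_i=|t_i-t_i'|>0,\qquad|f_i(t)-f_i(t')|>\ell_i/c .$$

These inequalities persist for $t+h$ and $t'+h$ when $h\in[-\varepsilon,\varepsilon]^N$ and $\varepsilon$ is small. Apply II-(11) to $f_B$ on the box, of dimension $\#B$, spanned by these two points, and average over $h$.

For $S\subseteq B$, the mapping $u\mapsto(f_S(u),u_{\mathcal N-S})$ has the form $\Psi_{\lambda'}\circ\Psi_\lambda^{-1}$. It therefore multiplies volumes by at most $\delta^{-2}$. For a face $F$ with $S(F)=S$, the mean of $|f_S(F+h)|$ is consequently at most $\delta^{-2}\prod_{i\in S}(\ell_i+2\varepsilon)$. Letting $\varepsilon\to0$ gives

$$1\le(3^N-1)\,\delta^{-2}c<1,$$

a contradiction. ∎

**(2) Definition.** A continuous mapping satisfying these conditions is *positively bounded*.

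By (iii) and [9], [14], a continuously differentiable mapping is positively bounded exactly when it has a positively bounded Jacobian in Cottle's sense. Condition (i) shows that the class is invariant under principal pivots and under restriction to subsystems. For fixed $c$, it is also closed under locally uniform limits.

### IV-2. An Application to the Complementarity Problem

**(3) Theorem.** *If $W$ is positively bounded, then I-(1) has a unique solution $\hat z(q)$ for every $q$, and it depends continuously on $q$.*

*For almost every $q$, the solution satisfies $\hat z+W(\hat z)+q>0$ and has the following property. If its support $S$ is nonempty and $J_S(\hat z)$ is irreducible, then $\hat z$ is differentiable at $q$, and*

$$\partial\hat z_S/\partial q_S=-J_S(\hat z)^{-1}.$$

Proof. Write $u=u^+-u^-$ and put $F(u)=W(u^+)-u^-$. Solutions of I-(1) correspond to solutions of $F(u)=-q$, through $z=u^+$.

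If two points have the same image, then $\Delta u_i^+\,\Delta W_i=\Delta u_i^+\,\Delta u_i^-\le0$ for all $i$. Their positive parts coincide, and then so do the points.

Consider the orthant where $u_S\ge0$ and the other coordinates are nonpositive. There a bound on $F(u)$ bounds $\Pi_S(u^+)$. By (1) it bounds $u^+$, and hence $u$. So $F$ is continuous, one-to-one and proper. By invariance of domain it is a homeomorphism onto $R^N$.

For nonempty $S$, the subsystem $V=W_S(\cdot,0)$ is positively bounded. A solution with support $S$ satisfies $\hat z_S=V^{-1}(-q_S)$. If $\hat z_j=W_j(\hat z)+q_j=0$, then $j\notin S$ and

$$q_j=-W_j(V^{-1}(-q_S),0).$$

This confines $q$ to the graph of a continuous function, which is a null set. The case $S=\emptyset$ is similar.

Off these graphs, the support is locally constant. Now apply III-(6) to $V$. This suffices because $V$ preserves null sets and $\det J_S>0$ almost everywhere on its domain. ∎

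### IV-3. An Example

Example I-(3) might suggest that where differentiability fails, the missing derivatives can at least be put on one side of the diagonal. This is false, even for positively bounded mappings.

**(4) Theorem.** *For $0<\varepsilon\le\frac12$ there is a positively bounded mapping of $R^2$ for which neither $\partial_2W_1$ nor $\partial_1W_2$ exists on a subset of the unit square of area at least $1-\varepsilon$.*

Proof. Start with the identity and add bumps on disjoint closed strips, in stages $n=2,3,\dots$. At stage $n$, remove the earlier strips from the open unit square. Cover all but area $2^{-n}$ of the remainder by finitely many disjoint closed squares contained in it, each of side at most $2^{-n}$.

Let $n$ be odd. In a square of side $\ell$, place $4^n$ equally spaced horizontal strips of full width, occupying the fraction $\varepsilon2^{-n}$ of its area. On each strip add to $W_1$ a smooth function $\varphi$ such that:

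- $\varphi$ vanishes near the boundary of the strip;
- $0\le\varphi\le\varepsilon\ell$ and $|\partial_1\varphi|\le\varepsilon$;
- $\varphi\ge\varepsilon2^{-n-1}\ell$ on the midline, except within $2^{-n}\ell$ of its ends.

For even $n$, exchange the roles of the two indices.

After each stage the mapping is smooth. Its Jacobian is triangular at each point, with principal minors in $[1-\varepsilon,1+\varepsilon]$. By (1), these mappings satisfy (i) with a common $c$. They converge uniformly, so the limit $W$ is positively bounded.

The points outside all the strips have area at least $1-\varepsilon$, and $W(z)=z$ there. By the Borel–Cantelli lemma, almost every such point lies, for all large $n$, in a square of stage $n$ and outside its two end margins. For odd $n$, a vertical displacement of at most $4^{-n}\ell$ then changes $W_1$ by at least $\varepsilon2^{-n-1}\ell$. The difference quotients are unbounded, so $\partial_2W_1$ does not exist. The even stages dispose of $\partial_1W_2$. ∎

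At almost all of these points $J=I$, and by III-(6) this matrix still gives the volume distortion of every pivot.
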